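# Sharp Probability Inequalities for Sampling Without Replacement When the Conditional Variances Are Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

Becnel, Riggs and Young (2013) obtained a Bennett-type bound for a sum sampled without replacement from $J$ equispaced values, assuming that no conditional variance exceeds the discrete uniform variance. We study how far such a bound can be improved in large populations with a fixed sampling fraction $p$. For real populations whose conditional variances are at most $v$, we find the asymptotically best sub-Gaussian constant for every $p$. In particular, Serfling's inequality holds with $v$ in place of $(b-a)^2/4$, up to a factor tending to one in the exponent, if and only if $p\ge p_0\approx0.2216$. The worst-case large deviation rate function equals that of populations of range $2\sqrt v$ if and only if $p\ge 1/3$. For equispaced support we find the exact moderate deviation constant. It agrees with the constant of Becnel, Riggs and Young if and only if $J^2-3\ell^2=1$ for some integer $\ell$.

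**Keywords:** probability bounds, sampling without replacement, conditional variance, Pell's equation

## 1. Introduction

Serfling (1974) asked whether the quantity $(b-a)^2/4$ in his inequality for sampling without replacement could be replaced by a variance. Becnel, Riggs and Young (2013) approached the question by bounding all the conditional variances of the draws. We show that this assumption is considerably stronger than a martingale argument reveals, and we construct populations that mark the limits of what it can give.

Let $x_1,\dots,x_N$ be a population in $[a,b]$ with mean $\mu$ and variance $\sigma^2$. Let $X_1,X_2,\dots$ be drawn from it without replacement, and let $S_k=X_1+\dots+X_k$. For $1\le n<N$ put $p=n/N$, $\bar p=1-p$ and $g_n=(n-1)/N$. For $\varepsilon>0$ the probabilities of interest are

$$P_n(\varepsilon)=P[S_n-n\mu\ge n\varepsilon]\ \le\ R_n(\varepsilon)=P\left[\max_{n\le k\le N}\frac{S_k-k\mu}{k}\ge\varepsilon\right].$$

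Serfling's inequality is

$$P_n(\varepsilon)\le\exp\left[-\frac{2n\varepsilon^2}{(1-g_n)(b-a)^2}\right].\tag{1.1}$$

Becnel et al. (2013) take the population on $J$ equispaced points from $a$ to $b$. They assume that, for every possible history,

$$\operatorname{Var}(X_k\mid X_1,\dots,X_{k-1})\le v,\qquad k=1,\dots,n,\tag{1.2}$$

where $v$ is the discrete uniform variance $v_J=\frac{J+1}{J-1}\frac{(b-a)^2}{12}$. Their Theorem 2.8 may be written as

$$R_n(\varepsilon)\le\exp\left[-\frac{n\varepsilon^2}{2(1-g_n)v_J}\,\chi\!\left(\frac{(b-a)\varepsilon}{(1-g_n)v_J}\right)\right],\qquad \chi(u)=\frac{2[(1+u)\ln(1+u)-u]}{u^2}.\tag{1.3}$$

Bennett's factor $\chi(u)$ is less than one for $u>0$.

Later work uses the variance of the whole population. Bardenet and Maillard (2015) give Bernstein-type bounds, and Greene and Wellner (2017) treat the hypergeometric case. Improving on Barber (2024), Lee and Kim (2026) prove that

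$$\ln E\,e^{\lambda(S_n-n\mu)}\le\Gamma_NN\sigma^2\lambda^2/8,\qquad \Gamma_N=1+3/(2N)+O(N^{-2}).\tag{1.4}$$

Shekhar and Ramdas (2026) base confidence intervals on the large deviation rate of a given population. We know of no earlier work on the worst case under (1.2).

Our first result is that (1.2) alone, with no assumption on the support, implies

$$R_n(\varepsilon)\le\exp\left[-\frac{n\varepsilon^2}{2\gamma\,C(p)\,(1-g_n)\,v}\right].\tag{1.5}$$

Here, with $n_*=\min(n,N-n)$,

$$C(p)=\max\left\{1,\ \frac{1-2p}{2p\ln(\bar p/p)}\right\},\qquad \gamma=\frac{N}{N-1}+\frac{N^2}{(N-1)^2n_*}=1+O(1/n_*),$$

and $C(1/2)=1$. The constant $C(p)$ is best possible for real populations. It equals one exactly when $p\ge p_0$, where $p_0\approx0.2216$ is the root in $(0,1/2)$ of $1-2p=2p\ln(\bar p/p)$.

Thus for $p\ge p_0$ Bennett's factor can be deleted from (1.3) at the cost of $\gamma$. For $p=1/2$ a bound of this form follows from (1.4). For every other $p\ge p_0$ it cannot follow from the population variance and a range exceeding $2\sqrt v$ (Remark 2.9).

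Our second result gives the exact worst-case exponent over real populations when $p\ge1/3$. Our third concerns the equispaced class itself, where we find the exact moderate deviation constant for every $J$ and $p$. We also show that Bennett's factor cannot be deleted in that class when $J\ge3$ and $p\le1/5$.

Some cases remain open. We do not find the exponent at a fixed $\varepsilon$ when $p<1/3$. On a fixed grid with $p\ge1/3$, we find it when $J$ solves Pell's equation and otherwise only bracket it. Nor do we decide whether Bennett's factor can be deleted on a fixed grid when $1/5<p<p_0$.

Section 2 defines the classes of populations. Section 2.1 develops the lemmas, and Sections 2.2 and 2.3 contain the main results. Section 3 returns to the example of Becnel et al. (2013). Two technical proofs are in the Appendix.

## 2. The Set $H(v)$

**Definition 2.1** For $v>0$, let $H(v)$ be the set of real populations of size $N$ that satisfy (1.2). For $J\ge2$ and $c=(b-a)/(J-1)$, let $H_{a,b,J}$ be the set of populations in $H(v_J)$ with values in $\{a,a+c,\dots,b\}$.

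**Remark 2.2** Put $m=N-n+1$. A population is in $H(v)$ exactly when each subpopulation with at least $m$ members has variance at most $v$. In particular, $H(v)$ contains every population of range at most $2\sqrt v$.

All asymptotic statements refer to $N\to\infty$ with $p=n/N$ fixed. We write
$$\tilde v=\frac{mv}{N-n}=\frac{(1-g_n)v}{\bar p},$$
so that $\tilde v\to v$.

**Lemma 2.3** *Let the population be in $H(v)$. If a probability vector $\nu$ on $\{1,\dots,N\}$ has all masses at most $1/(N-n)$, then $\operatorname{Var}_\nu(x)\le\tilde v$.*

*Proof.* The vectors of this kind that give $x$ a prescribed mean form a polytope, on which the variance is affine. So we may assume that $\nu$ is a vertex. Then at most two masses lie strictly between $0$ and $1/(N-n)$, and hence $\nu$ is supported in a set $A$ of $m$ indices. If $\bar x_A$ is the unweighted mean over $A$, then
$$\operatorname{Var}_\nu(x)\le\frac1{N-n}\sum_{i\in A}(x_i-\bar x_A)^2\le\tilde v.\qquad\square$$

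### 2.1 Probability Inequalities for $H(v)$

For real $u$ and $-p\le y\le\bar p$, let
$$\psi(u)=\ln(\bar p+pe^u)-pu,\qquad K(y)=(p+y)\ln\frac{p+y}{p}+(\bar p-y)\ln\frac{\bar p-y}{\bar p}.$$
These functions are convex conjugates, so
$$uy-K(y)\le\psi(u),\quad\text{with equality when } y=\psi'(u).\tag{2.1}$$
Define
$$G(\lambda)=\min_\theta\frac1N\sum_{i=1}^N\psi(\lambda x_i+\theta).$$
This is the usual saddlepoint function, obtained by viewing the sample as a conditioned Bernoulli sample (Hájek, 1960; Hu, Robinson & Wang, 2007).

The sample means form a reverse martingale, so $R_n(\varepsilon)\le e^{-\lambda n\varepsilon}Ee^{\lambda(S_n-n\mu)}$ for $\lambda\ge0$ (Serfling, 1974; Becnel et al., 2013, Appendix). Put $\alpha=1-1/N$. Proposition 1 of our Appendix then gives, for every population,
$$R_n(\varepsilon)\le\exp\left[-\alpha\lambda n\varepsilon+\alpha^2\gamma NG(\lambda)\right],\qquad\lambda\ge0.\tag{2.2}$$

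We bound $G$ by reducing to two values. Such reductions are known under a range constraint (Kemperman, 1973) and under a variance constraint (Lee & Kim, 2026). Here the subpopulations must be tracked as well.

Call $(q,t)$ *admissible* if $0<q\le1/2$ and both $t/q$ and $-t/(1-q)$ lie in $(-p,\bar p)$. Put
$$I(q,t)=qK\!\left(\frac tq\right)+(1-q)K\!\left(\frac{-t}{1-q}\right),\qquad W(q)=q'(1-q'),\quad\text{where } q'=\min\left\{\frac q{\bar p},\frac12\right\}.$$

**Lemma 2.4** *Let $\Lambda:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that*
$$tz-I(q,t)\le\Lambda(W(q)z^2)$$
*for all admissible $(q,t)$ and all real $z$. Then $G(\lambda)\le\Lambda(\lambda^2\tilde v)$ for every population in $H(v)$.*

*Proof.* At the minimizing $\theta$, the numbers $y_i=\psi'(\lambda x_i+\theta)\in(-p,\bar p)$ sum to zero. By (2.1), $G(\lambda)$ is the average of $h_i=\lambda x_iy_i-K(y_i)$.

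The probability vectors under which $y$ has mean zero form a polytope whose vertices have at most two atoms. Write the uniform vector as a convex combination $\sum_j\omega_j\nu_j$ of these vertices.

Suppose that $\nu_j$ has mass $q\le1/2$ at $i$ and mass $1-q$ at $i'$. Put $t=qy_i$, and let $\nu_j'$ have masses $q'$ and $1-q'$ at the same indices. Then $\bar p\nu_j'\le\nu_j$, and
$$E_{\nu_j}h=t\lambda(x_i-x_{i'})-I(q,t)\le\Lambda\big(\lambda^2\operatorname{Var}_{\nu_j'}(x)\big).$$
If $\nu_j$ has one atom, then $y=h=0$ there, and the same bounds hold with $\nu_j'=\nu_j$.

The mixture $\nu'=\sum_j\omega_j\nu_j'$ has masses at most $1/(\bar pN)$. Its variance is at least $\sum_j\omega_j\operatorname{Var}_{\nu_j'}(x)$. Jensen's inequality and Lemma 2.3 finish the proof. $\square$

**Lemma 2.5** *For every admissible pair,*
$$I(q,t)\ge\frac{t^2}{2C(p)\,p\bar p\,W(q)},\tag{2.3}$$
*and no smaller positive constant can replace $C(p)$.*

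*Proof.* Write $C=C(p)$. If $q\ge\bar p/2$, then $W(q)=1/4$. With $\mathrm{kl}$ denoting binary relative entropy, Pinsker's inequality gives
$$I(q,t)=p\,\mathrm{kl}(q+t/p,\,q)+\bar p\,\mathrm{kl}(q-t/\bar p,\,q)\ge\frac{2t^2}{p\bar p}.$$

Now let $q<\bar p/2$, $y=t/q$ and $\beta=q/(1-q)<\bar p/(1+p)$. After division by $q$, inequality (2.3) reads
$$K(y)+\frac{K(-\beta y)}{\beta}\ge\frac{y^2}{2Cp}\left(1+\frac{\beta}{\bar p-p\beta}\right).\tag{2.4}$$
We have $K(y)=y^2\int_0^1(1-z)K''(zy)\,dz$ and $0<1/K''(y)\le p\bar p+(1-2p)y$. Put $w=(1-2p)y/3$. Jensen's inequality gives the Bernstein-type estimates
$$K(y)\ge\frac{y^2}{2(p\bar p+w)},\qquad\frac{K(-\beta y)}\beta\ge\frac{\beta y^2}{2(p\bar p-\beta w)},\tag{2.5}$$
in which both denominators are positive.

Suppose that $w\le p^2$. The right sides in (2.5) sum to
$$\frac{y^2\,p\bar p(1+\beta)}{2(p\bar p+w)(p\bar p-\beta w)}.$$
The product $(p\bar p+w)(p\bar p-\beta w)$ increases up to $w=p\bar p(1-\beta)/(2\beta)$, which exceeds $p^2$. So the product is at most its value $p^2(\bar p-p\beta)$ at $w=p^2$. This gives (2.4), even with $C=1$.

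Suppose that $w>p^2$. The second estimate in (2.5) then supplies the second term of (2.4). For the first term we use the inequality of Kearns and Saul (1998; see Berend & Kontorovich, 2013),
$$\psi(u)\le\frac{(1-2p)u^2}{4\ln(\bar p/p)}\quad\text{for all real }u.$$
It gives $\psi(u)\le Cpu^2/2$, and hence $K(y)\ge y^2/(2Cp)$ by (2.1).

For optimality, taking $q=1/2$ and $t\to0$ shows that the constant is at least one. If $p<p_0$, take $y=1-2p$. Then $K(y)=(1-2p)\ln(\bar p/p)=y^2/(2Cp)$, so the ratio of the two sides of (2.4) tends to one as $\beta\to0$. $\square$

For the exact exponent we need the functions
$$L(r)=\ln\frac{\sinh r}{r},\qquad M(r)=L(r)-pL(pr)-\bar pL(\bar pr),\qquad\mathcal E_p(x)=\sup_{r\ge0}\,[pxr-M(r)].$$

**Lemma 2.6** *Let $\theta_r=L(pr)-L(\bar pr)$.*

(i) *We have $\psi(\theta_r+r)=\psi(\theta_r-r)=M(r)$.*

(ii) *The derivative $M'$ increases from $0$ to $2p\bar p$ on $[0,\infty)$, and $z\mapsto M(\sqrt z)$ is concave.*

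(iii) *Every admissible pair satisfies $2|t|r-I(q,t)\le M(r)$ for $r\ge0$. For each $r>0$, equality holds for some admissible pair with $2|t|=M'(r)$.*

*Proof.* Part (i) follows from the identity $\sinh\bar pr+e^{\pm r}\sinh pr=e^{\pm pr}\sinh r$.

For (ii), let $f(r)=r^3\cosh r/\sinh^3r$. Its derivative has the sign of $3\sinh2r-2r(\cosh2r+2)$, which is negative by its power series. Therefore
$$M'''(r)=2r^{-3}\,[f(r)-pf(pr)-\bar pf(\bar pr)]<0.$$
So $M'$ is strictly concave, with $M'(0)=0$ and $M'(\infty)=1-p^2-\bar p^2=2p\bar p$. It follows that $M'$ increases and $M'(r)/r$ decreases.

For (iii), apply (2.1) to $y=t/q$ with $u=\theta_r+r\operatorname{sgn}t$, and to $y=-t/(1-q)$ with $u=\theta_r-r\operatorname{sgn}t$, taking $\operatorname{sgn}0=1$. Averaging with weights $q$ and $1-q$ gives the inequality.

The numbers $y_\pm=\psi'(\theta_r\pm r)$ have opposite signs by (i). So they equal $t/q$ and $-t/(1-q)$, in some order, for an admissible pair, and this pair gives equality. Differentiating (i) gives $M'=y_+(\theta_r'+1)=y_-(\theta_r'-1)$. Averaging with the same weights gives $M'(r)=2|t|$. $\square$

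Our lower bounds use a standard counting estimate. Divide the population into at most three groups of sizes $N_j$. Let $n_j=N_j(p+y_j)$ be integers in $[0,N_j]$ with sum $n$. Then
$$P[\text{the sample has }n_j\text{ members of group }j\text{ for each }j]\ge(N+1)^{-3}\exp\Big[-\sum_jN_jK(y_j)\Big].\tag{2.6}$$
Indeed, this probability is at least $\prod_jP[\mathrm{Bin}(N_j,p)=n_j]$. Each factor is at least $e^{-N_jK(y_j)}/(N_j+1)$, because $n_j$ is a mode of $\mathrm{Bin}(N_j,n_j/N_j)$.

**Lemma 2.7** *Let $(q,t)$ be admissible and let $td>0$. The population with $\lfloor qN\rfloor$ members equal to $d$ and the others equal to $0$ belongs to $H(W(q)d^2)$. It satisfies*
$$\liminf\frac1N\ln P_n(td/p)\ge-I(q,t).$$

*Proof.* In a subpopulation with at least $m$ members, the proportion equal to $d$ is at most $q/\bar p$. This proves the first claim.

Let $n_1$ be $p\lfloor qN\rfloor+tN$, rounded up if $t>0$ and down if $t<0$. A sample containing $n_1$ copies of $d$ has $S_n-n\mu\ge Ntd$. Now apply (2.6), in which the two values of $y_j$ tend to $t/q$ and $-t/(1-q)$. $\square$

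### 2.2 Main Results

**Theorem 2.8** *Inequality (1.5) holds for all $1\le n<N$, all $\varepsilon>0$ and every population in $H(v)$. Conversely, fix $p$ and $0<C'<C(p)$. Then there are $\varepsilon>0$ and two-valued populations in $H(v)$ for which*
$$\liminf\frac1n\ln P_n(\varepsilon)>-\frac{\varepsilon^2}{2C'\bar pv}.$$

*Proof.* By Lemma 2.5, we may apply Lemma 2.4 with $\Lambda(z)=C(p)p\bar pz/2$. This gives
$$NG(\lambda)\le C(p)\,n(1-g_n)v\lambda^2/2.$$
Substituting in (2.2) and minimizing over $\lambda$ yields (1.5).

For the converse, Lemma 2.5 provides an admissible pair with $I(q,t)<t^2/(2C'p\bar pW(q))$. Apply Lemma 2.7 with $d^2=v/W(q)$ and $\varepsilon=td/p$. $\square$

**Remark 2.9** A bound on $\sigma^2$ cannot take the place of (1.2). Given a range $|d|>2\sqrt v$, choose $q<1/2$ with $q(1-q)d^2=v$. The population of Lemma 2.7 then has $\sigma^2\le v$, and
$$I(q,t)=\frac{t^2}{2p\bar pq(1-q)}-\frac{(1-2p)(1-2q)\,t^3}{6[p\bar pq(1-q)]^2}+O(t^4).$$
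If $p\ne1/2$, take $t$ small and of the same sign as $1-2p$, and put $\varepsilon=td/p$. Then $P_n(\varepsilon)$ exceeds $\exp[-n\varepsilon^2/(2\bar pv)]$ by an exponentially large factor.

The next theorem shows that, once a third of the population is sampled, (1.2) is asymptotically as good as a bound of $2\sqrt v$ on the range.

**Theorem 2.10** *If $p\ge1/3$, then every population in $H(v)$ satisfies*
$$R_n(\varepsilon)\le\exp\left[-\alpha^2\gamma N\,\mathcal E_p\!\left(\frac{\varepsilon}{\alpha\gamma\sqrt{\tilde v}}\right)\right],\qquad\varepsilon>0,\tag{2.7}$$
*and for $0<\varepsilon<2\bar p\sqrt v$,*
$$\lim\frac1N\ln\sup_{H(v)}P_n(\varepsilon)=\lim\frac1N\ln\sup_{H(v)}R_n(\varepsilon)=-\mathcal E_p(\varepsilon/\sqrt v).\tag{2.8}$$
*If $p<1/3$, then (2.8) fails for all $\varepsilon$ in this interval that are close enough to $2\bar p\sqrt v$. For every $p$, (2.8) holds when $H(v)$ is replaced by the populations of range at most $2\sqrt v$.*

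*Proof.* Let $p\ge1/3$, let $(q,t)$ be admissible, and put $r=\sqrt{W(q)}\,|z|$. Proposition 2 of the Appendix provides an admissible pair $(q_1,t_1)$ with $2|t_1|r=|tz|$ and $I(q_1,t_1)\le I(q,t)$. By Lemma 2.6(iii),
$$tz-I(q,t)\le2|t_1|r-I(q_1,t_1)\le M(r).$$
Lemmas 2.4 and 2.6(ii) now give $G(\lambda)\le M(\lambda\sqrt{\tilde v})$ for $\lambda\ge0$. Together with (2.2), this proves (2.7) and the upper bound in (2.8).

For populations of range at most $2\sqrt v$, Lemma 2.6(i) and the convexity of $\psi$ give $G(\lambda)\le M(\lambda\sqrt v)$ for every $p$. This proves the upper bound for that class.

For the lower bounds, let $p$ be arbitrary and choose $r$ with $M'(r)=p\varepsilon/\sqrt v$. The pair giving equality in Lemma 2.6(iii) has
$$I(q,t)=rM'(r)-M(r)=\mathcal E_p(\varepsilon/\sqrt v).$$
Apply Lemma 2.7 with $|d|=2\sqrt v$.

Finally let $p<1/3$. Then $p<\bar p/2$, so $W(p)<1/4$ and $t_0=2p\bar p\sqrt{W(p)}<p\bar p$. Apply Lemma 2.7 with $q=p$, $d=\sqrt{v/W(p)}$ and $t=p\varepsilon/d<t_0$. The resulting exponent is at most
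$$I(p,t_0)<\lim_{t\uparrow p\bar p}I(p,t)=-p\ln p-\bar p\ln\bar p.$$
On the other hand, $2p\bar pr-M(r)\to-p\ln p-\bar p\ln\bar p$ as $r\to\infty$. Hence $\mathcal E_p(x)>I(p,t_0)$ for all $x$ close enough to $2\bar p$. $\square$

### 2.3 Equispaced Support

We now return to $H_{a,b,J}$. Note that $v_J=c^2(J^2-1)/12$, and let
$$\ell=\left\lfloor\sqrt{(J^2-1)/3}\right\rfloor .$$
Thus $\ell c$ is the largest distance between grid points that does not exceed $2\sqrt{v_J}$.

**Theorem 2.11** *Fix $J\ge2$ and $p$. Let $\varepsilon=\varepsilon_N\to0$ with $N\varepsilon^2/\ln N\to\infty$. Then*
$$\ln\sup_{H_{a,b,J}}P_n(\varepsilon)\sim\ln\sup_{H_{a,b,J}}R_n(\varepsilon)\sim-\frac{n\varepsilon^2}{2\bar p\,\sigma_*^2},\qquad\sigma_*^2=\bar p\,v_J+p\,\frac{\ell^2c^2}4 .$$
*In particular, the exponent in (1.3) is asymptotically exact for these $\varepsilon$ if and only if $J^2-3\ell^2=1$, that is, $J=2,7,26,97,362,\dots$*

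*Proof.* We may take $a=0$ and $c=1$. The integer $3(\ell+1)^2-J^2$ is nonnegative. It is not $0$, since $\sqrt3$ is irrational, and it is not $1$, since $-1$ is not a square modulo $3$. So it is at least $2$, and
$$\ell^2/4\le v_J\le\ell(\ell+2)/4.\tag{2.9}$$

*Upper bound.* Take a population in $H_{a,b,J}$. Let $\nu_1$ maximize the variance among the vectors of Lemma 2.3, and let $\xi$ be the mean of $x$ under $\nu_1$. Write the uniform vector as $\bar p\nu_1+p\nu_0$, and let $r$ be the largest value of $|x_i-\xi|$ on the support of $\nu_0$. Then
$$\sigma^2\le\bar p\tilde v+pr^2.$$

Every index in the support of $\nu_1$ has $|x_i-\xi|\ge r$. Otherwise we could increase the variance by moving a little of its mass to an index in the support of $\nu_0$ that attains $r$. It follows that $r^2\le\tilde v$, so $r<(\ell+1)/2$ for large $N$.

Suppose that $r>\ell/2$. After an integer translation and possibly a reflection, a value attaining $r$ is $0$ and $\xi=r$. Then $\nu_1$ gives no mass to the values $1,\dots,\ell$. Hence $E_{\nu_1}[x(x-\ell-1)]\ge0$, and by (2.9),
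$$r(\ell+1-r)\le\operatorname{Var}_{\nu_1}(x)\le\tilde v\le\ell(\ell+2)/4+o(1).$$
The left side is strictly increasing on $[\ell/2,(\ell+1)/2]$ and equals $\ell(\ell+2)/4$ at $r=\ell/2$. So in all cases $r\le\ell/2+o(1)$, and $\sigma^2\le\sigma_*^2+o(1)$ uniformly over the class.

Taking $\theta=-\lambda\mu$ gives $G(\lambda)\le p\bar p\sigma^2\lambda^2/2+O(\lambda^3)$, again uniformly. Now use (2.2) with $\lambda=\varepsilon/(\bar p\sigma_*^2)$.

*Lower bound.* Put $\delta=\bar p(v_J-\ell^2/4)$, so that $0\le\delta\le\bar p\ell/2$ by (2.9). Take $\lfloor N\delta/(\ell+1)\rfloor$ members equal to $\ell+1$, take $\lfloor N(1/2-\delta/\ell)\rfloor$ members equal to $\ell$, and set the others equal to $0$. This population lies on the grid, because $\ell+1\le J-1$ when $J\ge3$ and $\delta=0$ when $J=2$.

The quantity $(x-\ell/2)^2$ equals $\ell^2/4$ at $x=0$ and at $x=\ell$, and is larger by $\ell+1$ at $x=\ell+1$. So every subpopulation with at least $m$ members has variance at most $\ell^2/4+N\delta/m\le v_J$. Moreover $\mu\to\ell/2$ and $\sigma^2\to\ell^2/4+\delta=\sigma_*^2$.

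Apply (2.6), taking $y_x=p\varepsilon(x-\mu)/\sigma^2+O(1/N)$ for the group with value $x$. The error term comes from rounding up the counts of the positive values and adjusting the count of zeros. Such a sample has $S_n-n\mu\ge n\varepsilon$, and
$$\sum_xN_xK(y_x)\sim\frac{n\varepsilon^2}{2\bar p\sigma_*^2}.$$
The factor $(N+1)^{-3}$ is negligible by the assumption on $\varepsilon$.

The last assertion follows because $\chi(u)\to1$ as $u\to0$, and $\sigma_*^2=v_J$ exactly when $3\ell^2=J^2-1$. $\square$

**Corollary 2.12** *Let $p\ge1/3$ and $0<\varepsilon<\bar p\ell c$. Every limit point of $-N^{-1}\ln\sup_{H_{a,b,J}}P_n(\varepsilon)$ lies between $\mathcal E_p(\varepsilon/\sqrt{v_J})$ and $\mathcal E_p(2\varepsilon/(\ell c))$. These two numbers coincide when $J^2-3\ell^2=1$.*

*Proof.* Use Theorem 2.10 with $v=v_J$ for the first number. For the second, use its two-valued extremal populations with $v=\ell^2c^2/4$, translated to the grid. $\square$

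By Theorem 2.8, Bennett's factor is unnecessary on every grid when $p\ge p_0$. This threshold is nearly correct on each grid with at least three points.

**Proposition 2.13** *Let $J\ge3$ and $p\le1/5$. There are $\varepsilon>0$ and populations in $H_{a,b,J}$, taking only the values $a$ and $b$, for which*
$$\liminf\frac1n\ln P_n(\varepsilon)>-\frac{\varepsilon^2}{2\bar pv_J}.$$

*Proof.* Let $d=b-a$, and choose $q<\bar p/2$ with $W(q)=v_J/d^2\le1/6$. Then $q/(\bar p-q)\le2-\sqrt3$, and so $\beta=q/(1-q)\le0.27\bar p$. By Lemma 2.7, it suffices to show that (2.4) fails with $C=1$ and $y=2p$.

Put $\kappa=p/\bar p\le1/4$ and $h=\kappa(1+\kappa)=p/\bar p^2$. Since $K(y)=\frac{y^2}{2p}[\chi(y/p)+\kappa\chi(-y/\bar p)]$, we must show that
$$\chi(2)+\kappa\chi(-2\kappa)+\beta\chi(-2\beta)+\beta\kappa\chi(2\beta\kappa)<1+\frac{\beta(1+\kappa)}{1-\kappa\beta}.$$

We have $\chi(2)<0.65$. Also $\chi(-2z)\le1+z$ for $0\le z\le0.27$, because $\chi(-2z)$ is convex by its power series, $\chi(0)=1$ and $\chi(-0.54)<1.26$. So the left side is less than $0.65+h+\beta(1+\kappa)+\beta^2$. The right side is at least $1+\beta(1+\kappa)+h\beta^2$.

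It remains to note that
$$h+(1-h)\beta^2\le p/\bar p^2+0.0729(\bar p^2-p)<0.35.$$
The last step holds because the middle expression increases in $p$ and is less than $0.345$ at $p=1/5$. $\square$

## 3. An Application

Becnel et al. (2013) consider $N=4000$ heights, recorded in whole inches between 60 and 78. Here $J=19$, $v_J=30$ and $\ell=10$.

For their sample size $n=100$, inequality (1.3) gives $P_n(2)\le0.0065$. Consider the population with 395 heights equal to 78 and the others equal to 60. Every subpopulation with at least 3901 members has variance below 29.5, so this population belongs to $H_{60,78,19}$. Its mean is 61.7775, and
$$P_n(2)=\sum_{j\ge21}\binom{395}{j}\binom{3605}{100-j}\Big/\binom{4000}{100}\approx0.00058.$$
Their one-sided bound therefore cannot be improved by a factor of 12 in this example.

For larger samples the possible gain is much greater. Table 1 lists $-\ln$ of four upper bounds for $P_n(\varepsilon)$, so larger entries are better. In (1.4) we use $\sigma^2\le30$.

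Table 1. Exponents of the bounds for $N=4000$ and $J=19$

| $n$ | $\varepsilon$ | Serfling (1.1) | Becnel et al. (1.3) | Lee and Kim (1.4) | New bound (1.5) |
|---|---|---|---|---|---|
| 1000 | 1 | 8.2 | 17.9 | 16.7 | 22.2 |
| 3000 | 0.5 | 18.5 | 37.1 | 37.5 | 49.9 |

Since $19^2-3\cdot10^2\ne1$, the constant 30 is not optimal for moderate deviations in large populations on this grid. By Theorem 2.11, the optimal constant is $30-5p$.

## Appendix

### 1. Comparison With Bernoulli Sampling

Conditioning a Bernoulli sample on its size ordinarily costs a factor of order $\sqrt{Np\bar p}$ in the probability, as in Shekhar and Ramdas (2026). The following proposition avoids that factor. Note that $\alpha^2\gamma=\alpha+1/n_*$.

**Proposition 1** *For every population and every real $\lambda$,*
$$\ln E\,e^{\alpha\lambda(S_n-n\mu)}\le(\alpha+1/n_*)\,NG(\lambda).$$

*Proof.* Let $u_i=\lambda x_i+\theta$ at the minimizing $\theta$, and put $\pi_i=p+\psi'(u_i)$ and $\bar\pi_i=1-\pi_i$. Then $\sum_i\pi_i=n$, and
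$$\pi_i/p=e^{\bar pu_i-\psi(u_i)},\qquad\bar\pi_i/\bar p=e^{-pu_i-\psi(u_i)}.\tag{A.1}$$
For a set $A$ of $n$ indices, let
$$Z(A)=\lambda\Big(\sum_{i\in A}x_i-n\mu\Big)-NG(\lambda),\qquad T(A)=\frac1n\sum_{i\in A}\frac{\bar\pi_i}{\bar p}=\frac1{N-n}\sum_{i\notin A}\frac{\pi_i}p .$$
By (A.1),
$$\prod_{i\in A}\pi_i\prod_{i\notin A}\bar\pi_i=p^n\bar p^{N-n}e^{Z(A)}.$$

Let $B$ be the sum of independent Bernoulli variables $B_i$ with means $\pi_i$. As in de Moivre's formula for the mean deviation of the binomial distribution,
$$\begin{aligned}E(B-n)_+&=\sum_iE\big[(B_i-\pi_i)1_{\{B\ge n\}}\big]=\sum_i\bar\pi_i\,P[B_i=1,\,B=n]\\&=n\bar p\;p^n\bar p^{N-n}\sum_{|A|=n}e^{Z(A)}T(A).\end{aligned}$$
Hoeffding (1956, Theorem 3) showed that $Ef(B)\le Ef(\mathrm{Bin}(N,p))$ for every convex $f$ when $\sum_i\pi_i=Np$. In the binomial case the formula above holds with $Z=0$ and $T=1$. Hence, for a uniformly random $A$,
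$$E\big[e^{Z(A)}T(A)\big]\le1.\tag{A.2}$$

Let $D_1=-\sum_i\ln(\pi_i/p)$ and $D_2=-\sum_i\ln(\bar\pi_i/\bar p)$. Both are nonnegative by Jensen's inequality. By (A.1),
$$NG(\lambda)=pD_1+\bar pD_2\ge n_*(D_1+D_2)/N.$$
Applying the arithmetic-geometric mean inequality to both expressions for $T(A)$ gives
$$T(A)^N\ge\prod_{i\in A}\frac{\bar\pi_i}{\bar p}\prod_{i\notin A}\frac{\pi_i}p=e^{-Z(A)-D_1-D_2}.$$
Substituting in (A.2) yields $Ee^{\alpha Z(A)}\le e^{NG(\lambda)/n_*}$, which is the claim. $\square$

### 2. Comparison of Two-Valued Populations

**Proposition 2** *Let $p\ge1/3$. For every admissible $(q,t)$ there is an admissible $(q_1,t_1)$ with*
$$|t_1|=\frac{|t|}{2\sqrt{W(q)}}\qquad\text{and}\qquad I(q_1,t_1)\le I(q,t).$$

*Proof.* If $q\ge\bar p/2$, take the same pair. Otherwise put
$$\tau=\sqrt{\frac q{\bar p-q}}\in(0,1),\qquad y=\frac tq,\qquad s=\tau y,\qquad\beta=\frac q{1-q}=\frac{\bar p\tau^2}{1+p\tau^2}.$$
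Then $t=\bar p\sqrt{W(q)}\,s$, so we need $|t_1|=\bar p|s|/2$.

Hold $q$ fixed. Using $K''(y)=(p+y)^{-1}+(\bar p-y)^{-1}$, we find
$$D:=\frac1{\bar p}\frac{d^2}{ds^2}I(q,t)=\frac{K''(y)+\beta K''(-\beta y)}{1+\tau^2}=\frac1U+\frac1V,\tag{A.3}$$
where the positive numbers $U$ and $V$ are
$$U=p(1+p\tau^2)-\frac{\bar ps^2}p+Q,\qquad V=\bar p(1+p\tau^2)-s^2-Q,\qquad Q=y\,[1-(1-2p)\tau^2].$$

In each case below $q_1$ depends only on $p$. Both $I(q,t)$ and $I(q_1,t_1)$ vanish with their first derivatives at $s=0$. It therefore suffices to show, for every admissible $s$, that $D$ is at least the corresponding quantity $D_*$ for $(q_1,t_1)$.

*Case 1: $p\ge1/2$.* Take $q_1=1/2$ and $t_1=\bar ps/2$. This pair is admissible because $|s|\le|y|<1$. We have
$$D_*=\frac{p\bar p}{p^2-\bar p^2s^2}+\frac1{1-s^2}\le\frac1{p(1-y^2)},\qquad D\ge\frac1{2(p+y)(\bar p-y)}.$$
Moreover,
$$p(1-y^2)-2(p+y)(\bar p-y)=(2-p)y^2+2(2p-1)y+p(2p-1).$$
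This quadratic has discriminant $4(2p-1)(p^2-1)\le0$, so it is nonnegative. Thus $D\ge D_*$.

*Case 2: $1/3\le p<1/2$.* Take $q_1=\bar p/2$ and $t_1=\bar p|s|/2$.

If a negative $y$ is admissible, then so is $|y|$. Replacing $y$ by $|y|$ preserves $U+V$ and does not decrease $UV$, because $U-Q\le V+Q$. So it does not increase $D$, and we may assume that $0\le s<\bar p$. The pair $(q_1,t_1)$ is then admissible, because $p\ge1/3$ is equivalent to $\bar p^2\le p(1+p)$.

Formula (A.3) with $\tau=1$ and the same $s$ gives $D_*=1/U_1+1/V_1$, where
$$U_1=(p+s)(1+p-\bar ps/p),\qquad V_1=(\bar p-s)(1+p+s).$$
Using $\bar p^2\le p(1+p)$ again, we obtain
$$\rho:=\frac{V_1}{U_1}\le\frac{\bar p}{1+p}\left(1+\frac1{p+s}\right)\le\frac12\left(1+\frac1{1/3+s}\right)\le2.\tag{A.4}$$
Put $\eta=s\,[1+(1-2p)\tau]/[\tau(1+\tau)]$. Then
$$U-U_1=(1-\tau^2)(\eta-p^2),\qquad V-V_1=-(1-\tau^2)(\eta+p\bar p).$$
By the convexity of $1/x$,
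$$D-D_*\ge\frac{1-\tau^2}{V_1^2}\left[p\bar p+p^2\rho^2-(\rho^2-1)\eta\right].\tag{A.5}$$
If $\rho\le1$, the right side is nonnegative.

If $\rho>1$ and $\tau^2\ge5/9$, then $1+\tau/3\le\tau(1+\tau)$, so $\eta\le s$. Also (A.4) gives $s\le2(2-\rho)/[3(2\rho-1)]$. Hence
$$(\rho^2-1)\eta\le\frac23\cdot\frac{\rho+1}{2\rho-1}\cdot(\rho-1)(2-\rho)\le\frac23\cdot2\cdot\frac14=\frac13\le p\le p\bar p+p^2\rho^2,$$
and the right side of (A.5) is again nonnegative.

Finally, let $\rho>1$ and $\tau^2<5/9$. Since $U_1+V_1=1+p-s^2/p\le4p$, we have
$$U+V=U_1+V_1-p(1-\tau^2)\le\tfrac89(U_1+V_1).$$
As $1<\rho\le2$, it follows that
$$D\ge\frac4{U+V}\ge\frac{9/2}{U_1+V_1}\ge\frac{(1+\rho)^2/\rho}{U_1+V_1}=D_*.\qquad\square$$
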